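\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newcommand{\hm}{\operatorname{hm}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hP}{\hat P}

\begin{document}
\title{\bf Optimality of scalar shifts in inexact block-splitting preconditioners for indefinite least squares problems with a randomly oriented block}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
The inexact block-splitting (IBS) preconditioners for indefinite least squares problems replace $P=A_1^TA_1$ by a positive definite matrix $\hP$, in practice $P+\alpha I$ with $\alpha>0$. This paper asks which $\hP$ is best. The variants IBS2 and IBS4 are governed by the condition number of $\hP^{-1}(P-A_2^TA_2)$. We minimize it as $n\to\infty$, assuming that $A_2$ has uniformly random right singular vectors, that both blocks have bounded limiting spectra without outliers, and that the problem stays uniformly definite. A scalar shift with $\alpha\le0$ is then optimal. No function of $P$, no correction or factorization with $o(n^2)$ nonzeros, and no preconditioner that uses $o(n^2)$ bits about $A_2$ is asymptotically better. If the condition number of $\hP$ is prescribed, the optimum is a nonpositive shift with its spectrum clipped to an interval. For Gaussian $A_2$ with at least $n$ rows, we obtain the optimal shift by maximizing one scalar function.

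\medskip
\noindent{\it Keywords}: Indefinite least squares problem, Block-splitting preconditioner, Optimal preconditioning, Diagonal shift, Free convolution.

\section{Introduction}
We begin with the notation. For symmetric matrices, $B\preceq C$ means that $C-B$ is positive semidefinite, and SPD stands for symmetric positive definite. The spectral radius, spectral norm and Frobenius norm are $\rho(\cdot)$, $\|\cdot\|_2$ and $\|\cdot\|_F$. For SPD matrices we put
\[
\kappa(C,B)=\lambda_{\max}(B^{-1}C)/\lambda_{\min}(B^{-1}C),\qquad \kappa(C)=\kappa(C,I).
\]
The spectral distribution of a symmetric matrix is the uniform distribution on its eigenvalues. The harmonic mean of a bounded random variable $Z\ge0$ is $\hm(Z)=(\E Z^{-1})^{-1}\in[0,\infty)$. It is positively homogeneous and superadditive, and lies between $\operatorname{ess\,inf}Z$ and $\E Z$.

The indefinite least squares (ILS) problem \cite{CGS} is
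\[
\min_{x\in\mathbb R^n}\ \|b_1-A_1x\|_2^2-\|b_2-A_2x\|_2^2,\qquad A_1\in\mathbb R^{p\times n},\quad A_2\in\mathbb R^{q\times n}.
\]
Write $P=A_1^TA_1$, $Q=A_2^TA_2$ and $S=P-Q$. The solution exists and is unique exactly when $S$ is SPD. Xin and Meng \cite{XM} recast the problem as a linear system with the matrix $\mathcal A$ below and gave three block preconditioners for it. Li et al.\ \cite{LXM} added a fourth. Kaveh Shaldehi and Salkuyeh \cite{KS} replaced $P$ in all four by an SPD matrix $\hP$, which gives the preconditioners IBS1--IBS4:
\[
\mathcal A=\begin{pmatrix}I&A_1&0\\0&P&A_2^T\\0&A_2&I\end{pmatrix},\qquad
\mathcal M_i=\begin{pmatrix}I&\beta_iA_1&0\\0&\hP&\gamma_iA_2^T\\0&0&I\end{pmatrix},
\]
where $(\beta_i,\gamma_i)=(0,0),(0,1),(1,0),(1,1)$ for $i=1,2,3,4$.

The convergence theory in \cite{KS} admits a general $\hP$, but the computations use only $\hP=P+\alpha I$ with $\alpha>0$, chosen to make $\hP$ well conditioned. Positive shifts of $P$ also underlie the iterations of Meng et al.\ \cite{MLX} and of Li and Meng \cite{LM}. Khatun \cite{Kh} adds a general SPD matrix to $P$, and Hashemi Sababe \cite{HS} considers minimax choices of parameters and weights. We know of no result that answers the following question.
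\begin{quote}
\emph{Is anything lost by taking $\hP$ to be a scalar shift of $P$, when $\hP$ could be any matrix function of $P$, with a sparse or low-rank correction fitted to $A_2$?}
\end{quote}

For special problems much is lost: if $Q$ is a function of $P$, then so is the ideal choice $\hP=S$. We answer the question when the two blocks are in generic relative position, under the assumptions (A1)--(A3) of Section \ref{sec:model} and as $n\to\infty$. In this setting a single nonpositive shift minimizes $\kappa(S,\hP)$ over every family of metric entropy $o(n^2)$, even if the member of the family is selected with full knowledge of $A_2$. Under the constraint $\kappa(\hP)\le K$, a clipped nonpositive shift does so (Theorem \ref{thm:main}). For Gaussian $A_2$ with $\lim q/n>1$, a correction with $\varepsilon n^2$ parameters is already strictly better than every shift (Theorem \ref{thm:sharp}).

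Optimal preconditioners within a prescribed block or sparsity pattern were studied by Eisenstat et al.\ \cite{ELS} and by Greenbaum and Rodrigue \cite{GR}. Closer in spirit are two statistical results. Donoho and Ghorbani \cite{DG} find the optimal shrinkage of a spiked sample covariance matrix for condition number loss. Bun et al.\ \cite{BABP} find the best rotationally invariant estimator, in Frobenius loss, of a matrix observed with free noise. Both optima are nonlinear in general, and neither paper treats our problem. Our tools come from free probability. The subordination theorem \cite{Bi} already suggests a shift, since it says that the average of $S^{-1}$ is asymptotically the inverse of a shift of $P$. It says nothing about optimality. The new step is Lemma \ref{lem:replace}, which replaces any competitor by a shift without worsening either end of the spectrum.

Section \ref{sec:choice} reduces the question to a condition number and describes the model and the competitors. Section \ref{sec:spec} proves the main theorem and a formula for the optimum. Section \ref{sec:gauss} treats Gaussian problems, and Section \ref{sec:conc} concludes.

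\section{The choice of the matrix $\hP$}\label{sec:choice}
\subsection{The IBS iterative methods}
Let $\mathcal G_i=I-\mathcal M_i^{-1}\mathcal A$. The next lemma is elementary. Part (i) parallels the optimality of block Jacobi scaling in \cite{ELS}, and part (ii) uses the block forms computed in \cite{KS}.

\begin{lemma}\label{lem:red}
Let $S$ and $\hP$ be SPD, and put $\kappa=\kappa(S,\hP)$.
\begin{enumerate}[{\rm(i)}]
\item We have $\rho(\mathcal G_1)=\rho(\mathcal G_3)\ge\lambda_{\max}(P^{-1}Q)^{1/2}$, with equality for $\hP=P$.
\item We have $\rho(\mathcal G_2)=\rho(\mathcal G_4)\ge(\kappa-1)/(\kappa+1)$, with equality after $\hP$ is multiplied by a suitable positive number. For $i=2,4$, the residuals of GMRES applied to $\mathcal M_i^{-1}\mathcal A$ satisfy
\[
\|r_{j+1}\|_2\le2\|\mathcal G_i\|_2\sqrt{\kappa(\hP)}\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^{j}\|r_0\|_2 .
\]
\end{enumerate}
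\end{lemma}
\begin{proof}
(i) The nonzero eigenvalues of $\mathcal G_1$ and $\mathcal G_3$ are the nonzero roots of $\det L(\lambda)$, where $L(\lambda)=\lambda^2\hP-\lambda(\hP-P)-Q$. This gives the equality. Since $\lambda_{\max}(P^{-1}Q)<1$, we may assume that $\rho(\mathcal G_1)<1$. Let $\rho(\mathcal G_1)<r<1$. Then $L(\lambda)$ is nonsingular for real $|\lambda|\ge r$ and SPD for large $|\lambda|$, so $L(\pm r)$ are SPD. Hence so is
\[
\tfrac{1+r}2L(r)+\tfrac{1-r}2L(-r)=r^2P-Q .
\]
(ii) Only the second block column of $\mathcal G_i$ is nonzero, and its diagonal block is $I-\hP^{-1}S$. This proves the first claim. It also gives $\|\mathcal G_i\,\pi(\mathcal M_i^{-1}\mathcal A)\|_2\le\|\mathcal G_i\|_2\|\pi(\hP^{-1}S)\|_2$ for every polynomial $\pi$. Take for $\pi$ the usual normalized Chebyshev polynomial of degree $j$.
\end{proof}

Thus no choice of $\hP$ improves the stationary methods IBS1 and IBS3. For IBS2 and IBS4, the problem is to minimize $\kappa(S,\hP)$.

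\subsection{The random model}\label{sec:model}
We consider a sequence of problems with $n\to\infty$ and suppress the index $n$.
\begin{enumerate}
\item[(A1)] The matrix $P$ is deterministic, and $Q=U^TDU$, where $D\succeq0$ is deterministic and diagonal and $U$ is Haar distributed on the orthogonal group.
\item[(A2)] The spectral distributions of $P$ and $D$ converge weakly to compactly supported laws $\mu$ and $\nu$. For each of the two matrices, the largest distance from an eigenvalue to the limiting support tends to zero.
\item[(A3)] The limit in probability $\lambda_0$ of $\lambda_{\min}(S)$ is positive.
\end{enumerate}
The limit in (A3) exists by (F2) below. Random $P$ and $D$ that are independent of $U$, as for independent Gaussian blocks, are covered by conditioning.

Let $X$ and $Y$ be random variables with laws $\mu$ and $\nu$. Let $\mu_\pm$ and $\nu_\pm$ be the extreme points of the supports, and put $\bar\nu=\E Y$. Testing $S$ on the lowest eigenvector of $P$ gives
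\begin{equation}\label{eq:gap}
\mu_--\bar\nu\ge\lambda_0>0 .
\end{equation}
For bounded random variables $Z_1,Z_2$, let $e(Z_1,Z_2)$ be the smallest point in the support of the free additive convolution of their laws.

We use three known facts. In the first two, $B$ and $C$ are deterministic symmetric matrices of bounded norm whose spectral distributions tend to the laws of $Z_1$ and $Z_2$.
\begin{enumerate}
\item[(F1)] The spectral distribution of $B+U^TCU$ tends in probability to the free additive convolution of these laws \cite{CS}.
\item[(F2)] If also $\lambda_{\min}(B)\to\operatorname{ess\,inf}Z_1$ and $\lambda_{\min}(C)\to\operatorname{ess\,inf}Z_2$, then $\lambda_{\min}(B+U^TCU)\to e(Z_1,Z_2)$ in probability. For unitary $U$ this is due to Collins and Male \cite{CM}. For orthogonal $U$ it follows from the large deviation principle of Guionnet and Ma\"ida \cite[Corollary 5]{GM}, whose rate function is positive away from the edge.
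\item[(F3)] If $F$ is $L$-Lipschitz on $SO(n)$ for the Frobenius norm, then under Haar measure $\Pr(|F-\E F|\ge t)\le2\exp(-c_0nt^2/L^2)$, with an absolute constant $c_0>0$ \cite[Section 4.4]{AGZ}.
\end{enumerate}
Changing the sign of a row of $U$ does not change $Q$, so (F3) applies to functions of $Q$.

Let $f$ be continuous on $\mathbb R$ and positive on $[\mu_-,\mu_+]$. By (A2) and (F2), for each real $\lambda$,
\begin{equation}\label{eq:edges}
\begin{aligned}
\lambda_{\min}(S-\lambda f(P))&\to e(X-\lambda f(X),-Y),\\
\lambda_{\min}(\lambda f(P)-S)&\to e(\lambda f(X)-X,Y).
\end{aligned}
\end{equation}
The left sides are monotone in $\lambda$, with slopes bounded away from zero and infinity. Hence each right side has a unique zero, which we call $\lambda_-(f)$ and $\lambda_+(f)$, respectively. These zeros are the limits of the extreme eigenvalues of $f(P)^{-1}S$, and they are positive by (A3). Therefore
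\[
\kappa(S,f(P))\to k(f):=\lambda_+(f)/\lambda_-(f)\quad\text{in probability}.
\]
If $a\le g/f\le b$ on $[\mu_-,\mu_+]$ with $a>0$, then $k(g)\le(b/a)k(f)$. So $k$ is invariant under scaling and continuous for uniform convergence on that interval.

\subsection{The competing preconditioners}
Let $\mathcal F_n$ be a set of SPD matrices of order $n$, which may depend on $P$ and $D$ but not on $U$. Let $\mathcal F_n[a,b]$ consist of the positive multiples of its members whose spectra lie in $[a,b]$. We call the family \emph{small} if, for all fixed $0<a<b$ and $\eta>0$, the set $\mathcal F_n[a,b]$ can be covered by $e^{o(n^2)}$ Frobenius balls of radius $\eta\sqrt n$. At the cost of doubling the radius, the centers can be taken in the set. The member of $\mathcal F_n$ that is actually used may depend on $A_2$ in any way.

\begin{lemma}\label{lem:small}
Fix sequences $N=o(n^2)$ and $r=o(n)$, and a constant $C$. The SPD matrices of each of the following kinds form a small family:
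\begin{enumerate}[{\rm(i)}]
\item the members of a list of $2^N$ matrices that does not depend on $U$;
\item $\hP=f(P)+Z+R$, where $f$ is any function, $Z$ has at most $N$ nonzero entries in any positions, $\operatorname{rank}R\le r$, and $\|R\|_2\le C\|\hP\|_2$;
\item $\hP=LL^T$, where $L$ is square and has at most $N$ nonzero entries;
\item the inverses of the members of a small family.
\end{enumerate}
\end{lemma}
\begin{proof}
A ball of radius $b\sqrt n$ in a subspace of dimension $d$ is covered by $(1+2b/\eta)^d$ balls of radius $\eta\sqrt n$. The multiples of the matrices in (i) lie on $2^N$ lines. In (ii), $f(P)+Z$ lies in one of $\binom{n^2}{N}=e^{o(n^2)}$ subspaces of dimension at most $n+N$. When $\|\hP\|_2\le b$, its spectral norm is at most $(1+C)b$, and $\|R\|_F\le Cb\sqrt r=o(\sqrt n)$. In (iii), cover the factors with $\|L\|_2\le\sqrt b$ in the same way, and use $\|LL^T-L'L'^T\|_F\le2\sqrt b\,\|L-L'\|_F$. Finally, inversion is Lipschitz in the Frobenius norm on SPD matrices with spectra in a fixed positive interval.
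\end{proof}

\section{Spectral analysis of the preconditioned matrices}\label{sec:spec}
We first describe the edge of a free convolution by harmonic means. Results of this type are known; see Lehner \cite{Le}. We include a proof of the form that we need.

\begin{lemma}\label{lem:free}
Let $Z_1,Z_2$ be bounded random variables, and let the law of $Z$ be the free additive convolution of their laws.
\begin{enumerate}[{\rm(i)}]
\item Suppose that $Z_i\ge z_i$ and $\hm(Z_i-z_i)\ge h\ge0$ for $i=1,2$. Put $z=z_1+z_2+h$. Then $Z\ge z$ and $\hm(Z-z)\ge h$.
\item If $e(Z_1,Z_2)>0$, there are $z_i<\operatorname{ess\,inf}Z_i$ and $h>0$ such that $\hm(Z_i-z_i)=h$ for $i=1,2$ and $z_1+z_2+h=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Realize $Z_1,Z_2$ as free operators on the free product of their $L^2$ spaces \cite{VDN}, so that $Z=Z_1+Z_2$. This space is the orthogonal sum of the line through the vacuum vector $\Omega$ and two spaces of words, those starting with the letter 1 and those starting with the letter 2. Let $\Pi_0$ project onto $\Omega$, and let $\Pi_i$ project onto the complement of the words starting with $i$. Then $\Pi_1+\Pi_2=I+\Pi_0$.

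(i) By the Cauchy--Schwarz inequality, $\E[(Z_i-z_i)|g|^2]\ge h|\E g|^2$ for all $g\in L^2(Z_i)$. The operator $Z_i$ acts on the first factor of $L^2(Z_i)\otimes\operatorname{ran}\Pi_i$, so $Z_i-z_i\succeq h\Pi_i$. Adding gives $Z-z\succeq h\Pi_0$, and in particular $Z\ge z$. For $\delta>0$ put $v=(Z-z+\delta)^{-1}\Omega$. Then
\[
\langle v,\Omega\rangle=\langle(Z-z+\delta)v,v\rangle\ge h\langle v,\Omega\rangle^2 .
\]
Letting $\delta\to0$ gives $\hm(Z-z)\ge h$.

(ii) Let $\E_i$ be the conditional expectation onto the algebra generated by $Z_i$. By the subordination theorem \cite{Bi,BB}, there are analytic functions $\omega_1,\omega_2$ on the upper half-plane such that
\[
\E_i(Z-\zeta)^{-1}=(Z_i-\omega_i(\zeta))^{-1},\qquad
\omega_1(\zeta)+\omega_2(\zeta)=\zeta-\frac1{\E(Z-\zeta)^{-1}} .
\]
Since $Z$ is positive and invertible, $\E_i(Z-\zeta)^{-1}$ tends in norm to a positive invertible operator as $\zeta\to0$. Hence $\omega_i(\zeta)$ tends to a real number $z_i$ for which $Z_i-z_i$ is positive and invertible. Taking expectations, we obtain the claim with $h=\hm(Z)$.
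\end{proof}

For $y_1\ge\nu_+$ and $y_2\le\nu_-$, define
\begin{equation}\label{eq:ah}
h_1=\hm(y_1-Y),\quad a_1=y_1-h_1,\qquad h_2=\hm(Y-y_2),\quad a_2=y_2+h_2 .
\end{equation}
The bounds on a harmonic mean give
\begin{equation}\label{eq:order}
\nu_-\le a_2\le\bar\nu\le a_1\le\nu_+ .
\end{equation}
Let $W$ be a bounded random variable on the same probability space as $X$. We call $(W,y_1,y_2)$ a \emph{$\kappa$-certificate} if
\begin{equation}\label{eq:cert}
V_1=X-W-a_1\qquad\text{and}\qquad V_2=\kappa W-X+a_2
\end{equation}
are nonnegative and $\hm(V_i)\ge h_i$ for $i=1,2$. The certificate is \emph{strict} if $V_1$ and $V_2$ are bounded away from zero. Applying Lemma \ref{lem:free} with second summand $-Y$ or $Y$, and using \eqref{eq:edges}, we obtain the following corollary.

\begin{corollary}\label{cor:cert}
\begin{enumerate}[{\rm(i)}]
\item If $(f(X),y_1,y_2)$ is a $\kappa$-certificate, then $\lambda_-(f)\ge1$ and $\lambda_+(f)\le\kappa$. In particular $k(f)\le\kappa$.
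\item If $e(Z_1,-Y)>0$ and $e(Z_2,Y)>0$, there are $y_1>\nu_+$ and $y_2<\nu_-$ such that $Z_1-a_1$ and $Z_2+a_2$ are positive, are bounded away from zero, and have harmonic means $h_1$ and $h_2$.
\end{enumerate}
\end{corollary}

Fix $K\in[1,\infty]$. The candidates for the optimum are the functions
\begin{equation}\label{eq:clip}
f(x)=\begin{cases}x+\alpha,&K=\infty,\\ \min\{\max\{x+\alpha,\tau\},K\tau\},&K<\infty,\end{cases}
\end{equation}
with $\tau>0$. For finite $K$, they satisfy $\kappa(f(P))\le K$.

\begin{lemma}\label{lem:replace}
Let $\kappa>1$ and $w_0>0$. Let $(W,y_1,y_2)$ be a strict $\kappa$-certificate with $w_0\le W\le Kw_0$. Then some $f$ of the form \eqref{eq:clip}, with $\alpha\in[-\nu_+,-\nu_-]$ and $\mu_-+\alpha\ge w_0$, satisfies $k(f)\le\kappa$.
\end{lemma}
\begin{proof}
Put $u=X-a_1$ and $v=(X-a_2)/\kappa$. Then $V_1=u-W$ and $V_2=\kappa(W-v)$, so $v+\varepsilon\le W\le u-\varepsilon$ for some $\varepsilon>0$. Let $\Gamma$ be the nearest-point map onto $[w_0,Kw_0]$ if $K<\infty$, and the identity if $K=\infty$. For $0<\theta<1$ define
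\[
T_\theta=(1-\theta)u+\theta v,\qquad W_\theta=\Gamma(T_\theta).
\]
The variable $W_\theta$ lies between $T_\theta$ and $W$. Hence $u-W_\theta$ and $W_\theta-v$ are bounded away from zero, locally uniformly in $\theta$. Consider the inequalities
\begin{equation}\label{eq:two}
\E\frac1{u-W_\theta}\le\E\frac1{u-W},\qquad \E\frac1{W_\theta-v}\le\E\frac1{W-v}.
\end{equation}
By continuity, each of them holds on a relatively closed subset of $(0,1)$.

The convex function
\[
w\mapsto\frac{\theta^2}{u-w}+\frac{(1-\theta)^2}{w-v},\qquad v<w<u,
\]
is minimized at $T_\theta$. Its value at $W_\theta$ is therefore at most its value at $W$. Taking expectations shows that, for every $\theta$, at least one inequality in \eqref{eq:two} holds. For $\theta$ near 1 we have $T_\theta\le W_\theta\le W$, so the first holds. For $\theta$ near 0 the second holds. Since $(0,1)$ is connected, both hold for some $\theta$. For this value, $(W_\theta,y_1,y_2)$ is a $\kappa$-certificate.

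Now $T_\theta=\beta(X+\alpha)$, where
\[
\beta=1-\theta+\frac\theta\kappa,\qquad -\alpha=\frac{(1-\theta)a_1+(\theta/\kappa)a_2}{\beta}\in[a_2,a_1].
\]
By \eqref{eq:order}, $\alpha\in[-\nu_+,-\nu_-]$. Also $X+\alpha\ge u\ge W\ge w_0$. Finally, $W_\theta=\beta f(X)$ with $f$ as in \eqref{eq:clip} and $\tau=w_0/\beta$. Corollary \ref{cor:cert}(i) completes the proof.
\end{proof}

\begin{theorem}\label{thm:main}
Assume {\rm(A1)--(A3)} and fix $K\in[1,\infty]$. There is a function $f_*$ of the form \eqref{eq:clip}, with shift $\alpha_*\in[-\nu_+,-\nu_-]$ and $\mu_-+\alpha_*>0$, for which $\kappa_*(K):=k(f_*)$ has the following properties.
\begin{enumerate}[{\rm(i)}]
\item $\kappa(S,f_*(P))\to\kappa_*(K)$ in probability.
\item Let $\mathcal F_n$ be a small family whose members satisfy $\kappa(\hP)\le K$, and let $\varepsilon>0$. With probability tending to one,
\[
\kappa(S,\hP)\ge\kappa_*(K)-\varepsilon\qquad\text{for all }\hP\in\mathcal F_n .
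\]
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Proof of (i).} Put $\bar\kappa=\max\{k(1),k(x-\nu_-)\}$ and $\varepsilon_0=\lambda_0/(2\bar\kappa)$. Consider the functions \eqref{eq:clip} with $\alpha\in[-\nu_+,-\nu_-]$ and $\mu_-+\alpha\ge\varepsilon_0$. By \eqref{eq:gap}, the value $\alpha=-\nu_-$ is allowed. For finite $K$, every $\tau\le\varepsilon_0/K$ and every $\tau\ge\mu_+$ gives a function that is constant on $[\mu_-,\mu_+]$, so we may restrict $\tau$ to $[\varepsilon_0/K,\mu_+]$. The parameters then range over a compact set, and $k$ attains its minimum at some $f_*$. This proves (i), and $\kappa_*:=k(f_*)\le\bar\kappa$.

\emph{Proof of (ii).} Fix $1\le\kappa_0<\kappa<\kappa_*$; if $\kappa_*=1$ there is nothing to prove. Define $\gamma>0$ by $\kappa-\gamma=(1+\gamma)\kappa_0$, and let $\phi(x)=\max\{\gamma\varepsilon_0-x,0\}$. For $B\in\mathcal B_n:=\mathcal F_n[\varepsilon_0,2\mu_+]$ put
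\[
\Delta(B)=\tfrac1n\tr\phi(S-B)+\tfrac1n\tr\phi(\kappa B-S).
\]
We claim that there is $\delta>0$ such that, for all large $n$,
\begin{equation}\label{eq:claim}
\E\Delta(B)\ge2\delta\qquad\text{for all }B\in\mathcal B_n .
\end{equation}

Otherwise, $\E\Delta(B_n)\to0$ along a subsequence of deterministic matrices $B_n\in\mathcal B_n$. Let $x_j$ and $w_j$ be the diagonal entries of $P$ and $B_n$ in an orthonormal eigenbasis of $P$. Along a further subsequence,
\begin{itemize}
\item $\lambda_{\min}(B_n)$ tends to a number $w_0\ge\varepsilon_0$;
\item the empirical law of $(x_j,w_j)$ tends to the law of a pair $(X,W)$;
\item the spectral distributions of $P-B_n$ and $\kappa B_n-P$ tend to the laws of bounded variables $Z_1$ and $Z_2$.
\end{itemize}
Since $\kappa(B_n)\le K$, we have $w_0\le W\le Kw_0$. By (F1) and $\E\Delta(B_n)\to0$, both $e(Z_1,-Y)$ and $e(Z_2,Y)$ are at least $\gamma\varepsilon_0$. Take $y_1,y_2$ from Corollary \ref{cor:cert}(ii).

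For a symmetric matrix $M$ and a convex function $\psi$ on $\mathbb R$, Jensen's inequality gives $\sum_j\psi(M_{jj})\le\tr\psi(M)$. In the limit,
\[
\E\psi(X-W)\le\E\psi(Z_1),\qquad \E\psi(\kappa W-X)\le\E\psi(Z_2).
\]
Let $z=\operatorname{ess\,inf}Z_1>a_1$. The choice $\psi(x)=\max\{z-x,0\}$ shows that $X-W\ge z$. A convex $\psi$ equal to $1/(x-a_1)$ on $[z,\infty)$ then gives $\hm(X-W-a_1)\ge h_1$. The same argument applies to $\kappa W-X$. Hence $(W,y_1,y_2)$ is a strict $\kappa$-certificate. By Lemma \ref{lem:replace}, one of the functions over which we minimized has $k(f)\le\kappa<\kappa_*$. This contradiction proves \eqref{eq:claim}.

By the Hoffman--Wielandt inequality, $\Delta$ is Lipschitz in the Frobenius norm, with constant $(1+\kappa)/\sqrt n$ in $B$ and constant $4\|D\|_2/\sqrt n$ in $U$. Thus (F3) and \eqref{eq:claim} give
\[
\Pr(\Delta(B)\le\delta)\le2e^{-c_1n^2}\qquad(B\in\mathcal B_n),
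\]
where $c_1>0$ does not depend on $B$ or $n$. Cover $\mathcal B_n$ by $e^{o(n^2)}$ balls of radius $\delta\sqrt n/(1+\kappa)$ with centers in $\mathcal B_n$. With probability tending to one, $\Delta>\delta$ at every center. Then $\Delta>0$ on all of $\mathcal B_n$.

Suppose that this event occurs, that $S\succeq(\lambda_0/2)I$, and that $P\preceq2\mu_+I$. If some $\hP\in\mathcal F_n$ had $\kappa(S,\hP)\le\kappa_0$, a positive multiple $B$ of it would satisfy
\[
(1+\gamma)B\preceq S\preceq(\kappa-\gamma)B .
\]
It would follow that $\varepsilon_0I\preceq B\preceq2\mu_+I$, and that both $S-B$ and $\kappa B-S$ are $\succeq\gamma\varepsilon_0I$. Then $B\in\mathcal B_n$ and $\Delta(B)=0$, which is impossible. Since $\kappa_0<\kappa_*$ was arbitrary, the proof is complete.
\end{proof}

\begin{corollary}\label{cor:ibs}
Assume {\rm(A1)--(A3)}.
\begin{enumerate}[{\rm(i)}]
\item Over any small family with $\kappa(\hP)\le K$, the spectral radii of IBS2 and IBS4 are asymptotically at least $(\kappa_*(K)-1)/(\kappa_*(K)+1)$. A positive multiple of $f_*(P)$ attains this value in the limit.
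\item Let $\alpha_*$ be an optimal shift for $K=\infty$. Then $k(x+\alpha)$ is nondecreasing for $\alpha\ge\alpha_*$. In particular, no positive shift gives a smaller limiting condition number than $\hP=P$.
\end{enumerate}
\end{corollary}
\begin{proof}
Part (i) follows from Lemma \ref{lem:red}(ii). For SPD matrices, adding the two-sided bounds of $B_1$ and $B_2$ by multiples of $S$ gives $\kappa(S,B_1+B_2)\le\max_i\kappa(S,B_i)$. If $\alpha_*<\alpha<\alpha'$, then $P+\alpha I$ is a positive combination of $P+\alpha_*I$ and $P+\alpha'I$. Hence $k(x+\alpha)\le\max\{\kappa_*(\infty),k(x+\alpha')\}=k(x+\alpha')$.
\end{proof}

Part (ii) does not conflict with the gains from positive shifts reported in \cite{KS}, because $S$ is not SPD in those experiments. In the first two examples there, $\|A_1\|_1=1$ and $Q=36I$, so $S$ has a negative diagonal. In the third, $A_1$ is a Hilbert matrix and $Q=0.49I$.

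We next compute the unconstrained optimum. For $\kappa>1$, call $(y_1,y_2)$ \emph{$\kappa$-admissible} if the numbers \eqref{eq:ah} satisfy $h_1+h_2>0$ and
\begin{equation}\label{eq:adm}
t:=\frac{\kappa a_1-a_2}{\kappa-1}\le\mu_-,\qquad \hm(X-t)\ge h:=\frac{\kappa h_1+h_2}{\kappa-1}.
\end{equation}

\begin{theorem}\label{thm:formula}
Assume {\rm(A1)--(A3)}. Every $\kappa>\kappa_*(\infty)$ has a $\kappa$-admissible pair. Conversely, a $\kappa$-admissible pair gives $k(x+\alpha)\le\kappa$ for
\begin{equation}\label{eq:alpha}
\alpha=-\frac{h_2a_1+h_1a_2}{h_1+h_2}.
\end{equation}
Hence $\kappa_*(\infty)$ is the infimum of the numbers $\kappa$ that have an admissible pair.
\end{theorem}
\begin{proof}
For every $W$, the variables \eqref{eq:cert} satisfy
\begin{equation}\label{eq:sum}
\kappa V_1+V_2=(\kappa-1)(X-t).
\end{equation}
If $\kappa>\kappa_*(\infty)$, a multiple $f$ of $f_*$ has $1<\lambda_-(f)\le\lambda_+(f)<\kappa$. Corollary \ref{cor:cert}(ii) provides a strict $\kappa$-certificate with $W=f(X)$ and $h_1,h_2>0$. Now \eqref{eq:adm} follows from \eqref{eq:sum} and the superadditivity of $\hm$.

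Conversely, given \eqref{eq:adm}, put $W=X-a_1-(h_1/h)(X-t)$. By \eqref{eq:sum}, $V_i=(h_i/h)(X-t)$ for $i=1,2$, so $(W,y_1,y_2)$ is a $\kappa$-certificate. Expanding gives
\[
W=\frac{h_1+h_2}{\kappa h_1+h_2}(X+\alpha)
\]
with $\alpha$ as in \eqref{eq:alpha}. Moreover, $\kappa W\ge X-a_2\ge\lambda_0$ by \eqref{eq:gap} and \eqref{eq:order}, so $\mu_-+\alpha>0$. Corollary \ref{cor:cert}(i) gives $k(x+\alpha)\le\kappa$.
\end{proof}

\section{Gaussian problems}\label{sec:gauss}
Let $A_2$ have independent $N(0,s/n)$ entries, with $s>0$ and $q/n\to c>0$. Then $Q$ is orthogonally invariant and has no outliers. Its limit $\nu$ is the Marchenko--Pastur law, with $\bar\nu=cs$ and $\nu_+=s(1+\sqrt c)^2$; for $c\ge1$, also $\nu_-=s(\sqrt c-1)^2$ \cite{BS}. The transform $g(y)=\E(y-Y)^{-1}$ satisfies $y=1/g+cs/(1-sg)$. Consequently, the numbers \eqref{eq:ah} are parametrized by
\begin{equation}\label{eq:mp}
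a_1=cs+d_1,\quad h_1=\frac{cs^2}{d_1}+s,\qquad a_2=cs-d_2,\quad h_2=\frac{cs^2}{d_2}-s .
\end{equation}
Here $d_1$ ranges over $(0,s\sqrt c\,]$, and so does $d_2$ when $c\ge1$.

\begin{theorem}\label{thm:gauss}
Let $A_2$ be Gaussian as above with $c\ge1$, and assume {\rm(A2)} and {\rm(A3)}. Let $t_*$ maximize
\[
\Phi(t)=\frac{(t-cs)\,(\hm(X-t)-s)}{cs^2}\qquad\text{over } cs\le t\le\mu_-,
\]
and put $\Phi_*=\Phi(t_*)$ and $h_*=\hm(X-t_*)$. Then $\Phi_*>1$,
\[
\kappa_*(\infty)=\frac{\sqrt{\Phi_*}+1}{\sqrt{\Phi_*}-1},
\]
and an optimal shift is
\[
\alpha_*=-cs+s\,\frac{t_*-cs}{h_*-s}\ \in\ (-cs,\,-(c-1)s\,].
\]
\end{theorem}
\begin{proof}
For a $\kappa$-admissible pair, \eqref{eq:adm} and \eqref{eq:mp} give
\[
(\kappa-1)(t-cs)=\kappa d_1+d_2,\qquad
(\kappa-1)(\hm(X-t)-s)\ge cs^2\Big(\frac\kappa{d_1}+\frac1{d_2}\Big).
\]
Multiplying and using the Cauchy--Schwarz inequality, we obtain $(\kappa-1)^2\Phi(t)\ge(\kappa+1)^2$. By Theorem \ref{thm:formula}, $\Phi_*>1$ and $\kappa_*(\infty)$ is at least the stated value.

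For the converse, note that $\hm(X-t_*+\varepsilon)\ge h_*+\varepsilon$ for $\varepsilon>0$. If $t_*-cs>h_*-s$, then decreasing $t_*$ slightly would increase $\Phi$. Hence
\begin{equation}\label{eq:bal}
0<t_*-cs\le h_*-s .
\end{equation}
Let $\kappa=(\sqrt{\Phi_*}+1)/(\sqrt{\Phi_*}-1)$ and $d_1=d_2=d:=(t_*-cs)/\sqrt{\Phi_*}$. Then
\[
d^2=cs^2\,\frac{t_*-cs}{h_*-s}\le cs^2,
\]
so this choice is in the range of \eqref{eq:mp}. In \eqref{eq:adm} it gives $t=t_*$ and $h=h_*$, so the pair is $\kappa$-admissible. Formula \eqref{eq:alpha} becomes $\alpha=-cs+d^2/(cs)$, as claimed.
\end{proof}

The next theorem shows that the restriction to small families cannot be relaxed to $\varepsilon n^2$ parameters, or to corrections of rank $\varepsilon n$.

\begin{theorem}\label{thm:sharp}
In Theorem \ref{thm:gauss}, let $c>1$ and $0<\varepsilon\le c-1$. Let $R$ consist of the first $\lfloor\varepsilon n\rfloor$ rows of $A_2$. Then, for a suitable $\alpha$, the limit of $\kappa(S,P-R^TR+\alpha I)$ is strictly less than $\kappa_*(\infty)$.
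\end{theorem}
\begin{proof}
Regard $P'=P-R^TR$ as the first Gram matrix, and the remaining rows of $A_2$ as an independent Gaussian block with ratio $c-\varepsilon\ge1$. The matrix $S$ is unchanged. By (F1) and (F2), the spectral distribution of $P'$ tends to the law of a variable $X'$, the free difference of $X$ and a Marchenko--Pastur variable with ratio $\varepsilon$. The extreme eigenvalues of $P'$ tend to the ends of the support of $X'$. This is all that the construction of the shift in Theorem \ref{thm:gauss} needs, since it uses \eqref{eq:edges} only for affine $f$.

By \eqref{eq:bal}, $(h_*-s)^2\ge cs^2\Phi_*>\varepsilon s^2$. We may therefore use the first two formulas in \eqref{eq:mp} with ratio $\varepsilon$ and $h_1=h_*$. Lemma \ref{lem:free}(i) then gives $X'\ge t'$ and $\hm(X'-t')\ge h_*$, where
\[
t'=t_*-\varepsilon s-\frac{\varepsilon s^2}{h_*-s}.
\]
The function $\Phi$ of the new problem has, at $t'$, a value of at least
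\[
\frac{(t'-(c-\varepsilon)s)(h_*-s)}{(c-\varepsilon)s^2}=\frac{c\,\Phi_*-\varepsilon}{c-\varepsilon}>\Phi_* .
\]
The construction in Theorem \ref{thm:gauss} now supplies $\alpha$.
\end{proof}

\begin{example}\rm
Let $p=q=8n$, and let $A_1$ and $A_2$ have independent Gaussian entries of variances $1/n$ and $1/(5n)$. Then $c=8$, $s=1/5$ and $\mu_->\nu_+$, so (A3) holds. By \eqref{eq:mp} applied to $\mu$, we have $\hm(X-t)=h$ at $t=8h/(h+1)-h$. As a function of $h$, $\Phi$ is log-concave where it is positive, and it is stationary at $h=3$. Thus
\[
t_*=3,\qquad \Phi_*=49/4,\qquad \alpha_*=-3/2,\qquad \kappa_*(\infty)=9/5 .
\]
For comparison, the spectrum of $P^{-1}Q$ has limiting edges $(8\pm\sqrt{15})^2/245$ \cite{BS}. The rule $\alpha=\|A_1\|_1^2$ of \cite{KS} gives $\alpha\to\infty$, so its limiting condition number is that of $S$. The edges of $S$ are the critical values of $1/g+8/(1-g)-8/(5+g)$, approximately $1.556$ and $13.136$. The table lists the resulting limits, with each $\hP$ scaled optimally. They are evaluations of formulas, not the results of simulations.
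\begin{center}
\begin{tabular}{|l|c|c|}\hline
$\hP$ & $\kappa(S,\hP)$ & $\rho(\mathcal G_2)=\rho(\mathcal G_4)$\\ \hline
$P+\|A_1\|_1^2I$ & 8.44 & 0.79\\
$P$ & 2.19 & 0.37\\
$P-\frac32I$ & 1.80 & 0.29\\ \hline
\end{tabular}
\end{center}
By Theorem \ref{thm:main}, none of the families in Lemma \ref{lem:small} improves on the last row in the limit.
\end{example}

\section{Conclusions}\label{sec:conc}
Under (A1)--(A3), a scalar shift of $P$ is asymptotically as good for IBS2 and IBS4 as any small family of matrices $\hP$. The best shift can be taken nonpositive. When $\hP$ must be well conditioned, it is optimal to clip the spectrum of a nonpositive shift.

Optimality here refers to $\kappa(S,\hP)$, and hence to the stationary convergence factor and to the rate in the GMRES bound of Lemma \ref{lem:red}. We have not proved that the shift minimizes the actual number of GMRES steps, which can also profit from gaps in the spectrum. Nor have we counted the cost of applying $\hP^{-1}$, which for a clipped shift is a matrix function evaluation.

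\end{document}
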